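# When Does One More User Help? A QoS Threshold for Deadline-Constrained Multicast Offloading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station multicasts one packet per slot to $N$ users with the help of at most one relay. Each user must receive a fraction $q$ of the packets by their deadline, and $\mu_N$ is the largest fraction of time for which the base station can be free. We find the exact asymptotics of $\mu_{N+1}-\mu_N$ when all links are i.i.d. Rayleigh and known to the base station. There are explicit targets $q^*\le q_{\max}$, which are distinct at high SNR. For $q<q^*$ and large $N$, every new user strictly helps, by an amount of order $1/(N\log N(\log\log N)^2)$. For $q^*\le q<q_{\max}$ and large $N$, every new user strictly hurts, by an amount of order $N^{-3/2}\sqrt{\log N}$. For $q>q_{\max}$, large groups are infeasible. When $q^*<q_{\max}$ and $q$ is just below $q^*$, the offloading factor falls and then rises again, so it is not unimodal in $N$. The turning point is doubly exponential in $1/(q^*-q)$.

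## I. Introduction

Live streaming requires many users to receive the same packets under hard deadlines. Device-to-device (D2D) relaying lets the base station (BS) pass part of this work to the users. Ewaisha and Tepedelenlioğlu [1] formulated the problem of maximizing the BS's free time with one relay per slot, and proposed a Lyapunov scheduling algorithm for it. In their simulations the offloading factor first rises and then falls with the number of users. They attribute the rise to multi-user diversity and the fall to overload. This raises a question that matters whenever groups are formed: for the optimal policy, does one more user help or hurt?

The closest analyses of large cooperative multicast groups let all first-phase decoders retransmit. They give the limiting capacity [2], throughput and delay scaling laws [3], and a sharp threshold for the multicast rate [4]. Multi-antenna versions appear in [5]. Relay selection and its extreme-value analysis are studied in [6], [7]. A limit or scaling law does not determine the sign of an increment, and we know of no earlier result that does so for the problem of [1]. The difficulty is that a new user is both a possible relay and an additional receiver.

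For i.i.d. Rayleigh links, full channel knowledge and a common QoS target, this paper contributes the following:

- The sign and exact asymptotic size of $\mu_{N+1}-\mu_N$, or infeasibility for large $N$, for every packet length, every SNR and every target other than the single value $q_{\max}$ (Theorem 1).
- A proof that, when $q^*<q_{\max}$, the curve has a valley for targets just below $q^*$, together with the location of that valley (Theorem 2).

## II. System Model

### A. Packet Arrival and Channel Model

We use the model of [1], with unit slot length. A packet arrives at the start of every slot and expires at its end. Link SNRs are exponential with mean $S$, independent across links and slots, and known to the BS at the start of the slot.

A link with SNR $\gamma$ needs airtime $\ell/\log(1+\gamma)$, where $\ell>0$ is the normalized packet length and logarithms are natural. The airtime has distribution function

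$$F(t)=e^{-u(t)},\qquad u(t)=\frac{e^{\ell/t}-1}{S},\qquad F(0)=0 .$$

Put $f=F'$ and $h=1-F$. Let $X_i$ be the airtime from the BS to user $i$, with $X_{(1)}\le X_{(2)}\le\cdots$ in sorted order. Let $Y_{ji}$ be the airtime from user $j$ to user $i$. For convenience, $Y_{jj}$ is an independent dummy variable with law $F$.

### B. Packet Service Model

An *action* $\alpha=(j,t)$ requires $X_j\le t\le1$. The BS transmits for time $t$, and user $j$ relays for time $1-t$. The number of users who miss the packet is

$$M_N(j,t)=\#\{i\le N:\ X_i>t,\ Y_{ji}>1-t\}.$$

The BS may also stay *idle*, in which case $t=0$ and $M_N=N$. Every other decision is dominated by one of these.

For fixed $j$ and $t\in[0,1]$, each user is counted in $M_N(j,t)$ with probability

$$m(t)=h(t)h(1-t).$$

This function is smooth and symmetric about $1/2$. It satisfies $m(0)=h(1)=:m_0$ and $m'(0)=f(1)>0$.

## III. Problem Formulation

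### A. Objective Function and Constraints

Fix $q\in(0,1)$. A policy is feasible if every user almost surely decodes a long-run fraction (liminf) of at least $q$ of the packets. The optimal offloading factor $\mu_N$ is the largest long-run average (liminf) of $1-t$ over feasible policies.

### B. Critical QoS Targets

Let $q_0=F(1)$, $q_{\max}=1-\min m$, and $a_\lambda(t)=t+\lambda m(t)$ on $[0,1]$. The relevant condition is

$$h(1/2)^2<h(1). \tag{1}$$

It says that two half-slot transmissions miss fewer users than one full-slot transmission. It holds for all sufficiently large $S$.

**Lemma 1.** *Condition (1) holds if and only if $\min m<m_0$. In that case:*

1. *$\min m=m(1/2)$.*
2. *The ratio $(m_0-m(t))/t$ has a unique maximizer $t^*\in(0,1/2)$, and $m''>0$ on $[t^*,1-t^*]$. Denote the maximum by $1/\lambda^*$.*
3. *For $\lambda\ge\lambda^*$, the function $a_\lambda$ has exactly one positive minimizer, and it lies in $[t^*,1/2)$.*

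*Proof.* Let $r=f/h$, $v=\ell/t$, $k=v/(1-e^{-v})$ and $y=1/(e^u-1)$. Differentiation gives

$$tr=kuy,\qquad tr'/r=ku(1+y)-(2+v). \tag{2}$$

Thus $r'$ has the sign of $u/(1-e^{-u})-(1+2/v)(1-e^{-v})$. The first term increases with $v$. The subtracted term decreases, because $v^2+2v<2(e^v-1)$. Hence once $r'$ is negative, it stays negative as $t$ grows.

Call $t\in(0,1/2]$ a *contact point* if $m'(t)\le0$ and $m(t)-tm'(t)\le m_0$. We claim that $r'(t)<0$ at every contact point.

Let $\Delta=\int_{1-t}^1r$, so that $m(t)=m_0e^{\Delta}/(1+y)$. Since $m(t)\le m_0$, we have $0\le\Delta\le\log(1+y)$. By (2) and $u(1+y)\ge1$, the quantity $-tr'/r$ is at most $2-v/(e^v-1)$. This is at most $2$ always, and at most $3/2$ when $v\le1$. Applying this decay bound on $[1-t,1]$, and using $1/(1-t)\le2$, gives

$$\Delta\ge t\,r(1-t)\int_1^2s^{-\beta}\,ds,$$

with $\beta=3/2$ if $v\le1$ and $\beta=2$ otherwise. So $t\,r(1-t)\le\rho\Delta$, where $\rho=\sqrt3$ if $v\le1$ and $\rho=2$ otherwise.

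Since $m'/m=r(1-t)-r(t)$, the contact condition implies $1+kuy\le\rho\Delta+(1+y)e^{-\Delta}$. The right side is convex in $\Delta$. Evaluating it at the two endpoints gives

$$kuy\le\max\{y,\ \rho\log(1+y)\}. \tag{3}$$

Suppose that $r'(t)\ge0$, that is, $ku(1+y)\ge2+v$. Then $ku\ge3/2$. Otherwise $1\le k\le1+v$ would give

$$ku(1+y)\le k(1+u/2+u^2/12)<k+15/16<2+v .$$

It follows that $(ku)^2(1+y)\ge\frac32(2+v)>\rho^2$. Since $\log(1+y)\le y/\sqrt{1+y}$, this contradicts (3) and proves the claim.

At a contact point $t$ we therefore have $(\log m)''(s)=-r'(s)-r'(1-s)>0$ for $s\in[t,1-t]$. So $m''>0$ on that interval. If $\min m<m_0$, a minimizer of $m$ in $(0,1/2]$ is a contact point, and by symmetry it must equal $1/2$. This proves the equivalence and item 1.

A positive minimizer $t$ of $a_\lambda$ lies in $(0,1/2)$ by symmetry. It satisfies $m'(t)=-1/\lambda$ and $m(t)-tm'(t)=a_\lambda(t)/\lambda\le m_0$, so it is a contact point. Strict convexity on $[t,1-t]$ makes it unique. A positive minimizer exists exactly when $\lambda\ge\lambda^*$, and at $\lambda^*$ the positive minimizers are the maximizers in item 2. Comparing the optimality inequalities for two values of $\lambda$ shows that the minimizer is nondecreasing in $\lambda$. ∎

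If (1) holds, define

$$q^*=1-m(t^*),$$

so that $q_0<q^*<q_{\max}$. For $q\in[q^*,q_{\max})$, let $t_q\in[t^*,1/2)$ solve $m(t_q)=1-q$, and put $\lambda_q=-1/m'(t_q)$. Both extend smoothly to $q$ slightly below $q^*$. If (1) fails, put $q^*=q_{\max}=q_0$.

## IV. Proposed Solution

### A. Approach

We proceed in three steps. Duality first turns the problem into a random minimization within one slot. We then estimate the value of a new user as a relay, and its cost as a receiver. Finally, we locate the Lagrange multiplier, which decides which effect dominates.

The duality step is standard [8]. The deletion of one user follows the exchangeability argument for sample-average optimization in [9]. We use three classical estimates:

- *DKW inequality* [10]. The empirical distribution function of $N$ i.i.d. samples has uniform error above $s$ with probability at most $2e^{-2Ns^2}$.
- *Bernstein's inequality* [11]. A sum of independent $[0,1]$-valued variables with variance $V$ deviates from its mean by more than $s$ with probability at most $2e^{-s^2/(2V+2s/3)}$.
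- *Binomial moderate deviations* [12, Ch. VII]. Let $B\sim\mathrm{Bin}(K,p)$, with $p$ bounded away from $0$ and $1$. If $s\to\infty$ and $s=o(K^{1/6})$, then $\Pr(B\le Kp-s\sqrt{Kp(1-p)})=e^{-(1+o(1))s^2/2}$.

Throughout, $n=N+1$ and $\delta=N^{-1/5}$. Multipliers lie in a fixed interval $[0,\Lambda]$, and all estimates are uniform on it. The letters $c,C$ denote positive constants.

Write $Y'=1-Y$. The indicator $\mathbb 1\{Y'<t<X\}$ equals $\mathbb 1\{Y'<t,\,Y'<X\}-\mathbb 1\{X\le t,\,Y'<X\}$. Applying DKW to both terms shows that, for $\varepsilon=C\sqrt{\log N/N}$, the event

$$\mathcal G=\{\,|M_{N'}(j,t)/N'-m(t)|\le\varepsilon\ \text{ for all } j,\ t \text{ and } N'\in\{N,n\}\,\}$$

has probability $1-O(N^{-10})$.

Fix $s_0>0$ such that $m'>0$ on $[0,s_0]$. Then $a_\lambda'\ge1$ on that interval. Define

$$A_\lambda(s)=\min\Big\{\lambda,\ \inf_{s\le t\le1}a_\lambda(t)\Big\},\qquad \varphi(\lambda)=A_\lambda(s_0).$$

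For $s\le s_0$ we have $A_\lambda(s)=\min\{a_\lambda(s),\varphi(\lambda)\}$. Let $x(\lambda)\in[0,s_0]$ solve $a_\lambda(x)=\varphi(\lambda)$, with $x(\lambda)=0$ if $a_\lambda(0)\ge\varphi(\lambda)$. This function is Lipschitz. Put

$$\theta_N(\lambda)=\Pr(X_{(1)}\le x(\lambda))=1-h(x(\lambda))^N .$$

As we will see, this is approximately the probability of a *hand-off*, in which the BS transmits just long enough to reach its best user.

Under (1), Lemma 1 and the implicit function theorem give a number $\lambda_-<\lambda^*$ with the following properties. For $\lambda\in[\lambda_-,\Lambda]$, the function $a_\lambda$ has a unique minimizer $\tau(\lambda)$ on $[s_0,1]$, which is interior and smooth in $\lambda$. Moreover $\varphi(\lambda)=a_\lambda(\tau(\lambda))\le\lambda-c$, and

$$a_\lambda(t)-\varphi(\lambda)\ge c\,(t-\tau(\lambda))^2\ \text{ on }[s_0,1],\qquad m(\tau(\lambda))<m_0,\qquad (m\circ\tau)'\le-c. \tag{4}$$

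On this range $x(\lambda)$ is nonincreasing, because $m(x(\lambda))>m(\tau(\lambda))$. It vanishes for $\lambda\ge\lambda^*$. Also $\tau(\lambda_q)=t_q$.

### B. Applying Lagrangian Duality

Define

$$L_N(\alpha)=t+\lambda M_N(\alpha)/N,\qquad W_N=\min_\alpha L_N(\alpha),\qquad D_N(\lambda)=\mathbb E W_N,$$

and let $\nabla_N=D_{N+1}-D_N$. Write $\bar a(\alpha)=a_\lambda(t)$ for $\alpha=(j,t)$, and $\bar a(\text{idle})=\lambda$. On $\mathcal G$ we have $|L_N-\bar a|\le\lambda\varepsilon$. Hence

$$D_N(\lambda)=\mathbb E A_\lambda(X_{(1)})+O(\varepsilon)\ \longrightarrow\ D_\infty(\lambda):=\min_{[0,1]}a_\lambda \tag{5}$$

uniformly on $[0,\Lambda]$.

**Lemma 2.** *Fix $\bar q<q_{\max}$. There is $\Lambda$ such that, for all large $N$ and all $q\le\bar q$,*

$$1-\mu_N=\max_{\lambda\ge0}\,[D_N(\lambda)-\lambda(1-q)],$$

*with a maximizer $\hat\lambda_N\in(0,\Lambda]$. Some randomized choice among the minimizers of $L_N$ at $\hat\lambda_N$ has $\mathbb EM_N/N=1-q$. Furthermore,*

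$$\nabla_N(\hat\lambda_N)\le\mu_N-\mu_{N+1}\le\nabla_N(\hat\lambda_{N+1}). \tag{6}$$

*Proof.* In every slot, $t+\lambda M_N/N\ge W_N$. By the strong law, every feasible policy therefore has average airtime at least $D_N(\lambda)-\lambda(1-q)$.

This expression is concave in $\lambda$. It vanishes at $0$ and has right derivative $q>0$ there. By (5) it is negative at $\Lambda=2/(q_{\max}-\bar q)$ for large $N$. So it has a maximizer in $(0,\Lambda]$.

Minimizing actions are idle or have $t\in\{X_1,\dots,X_N\}$, so $W_N$ is a minimum of finitely many affine functions of $\lambda$. The two one-sided derivatives of $D_N$ are the expected missed fractions of the minimizers with the fewest and the most misses. At $\hat\lambda_N$ they bracket $1-q$. Mixing these two rules, with symmetric tie-breaking, gives each user exactly the fraction $q$ and attains the bound.

To obtain (6), evaluate each of the two dual objectives at the other's maximizer. ∎

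### C. The New User as a Relay

**Lemma 3.** *We have*

$$\nabla_N(\lambda)=-H_N(\lambda)+O(\varepsilon/N),\qquad H_N(\lambda)=\int_0^{x(\lambda)}a_\lambda'(s)F(s)h(s)^N\,ds .$$

*Let $\theta=\theta_n(\lambda)$. If $\theta\ge1/N$, then $H_N\ge c\,\theta/(N\log^2N)$. If $\theta$ stays bounded away from zero, then*

$$H_N(\lambda)\sim\frac{(1+\lambda f(1))\,\theta\,\ell}{N\log N(\log\log N)^2}. \tag{7}$$

*Proof.* Couple the two systems by deleting user $n$. Let $\alpha_N$ and $\alpha_n$ be their minimizers. Ties are broken first in favor of idling, then by i.i.d. priorities attached to the relays, and then by smallest $t$. Extend $L_N$ to actions with relay $n$ by counting misses among the first $N$ users.

For every action,

$$nL_n(\alpha)=NL_N(\alpha)+t+\lambda\,\mathbb 1\{\alpha\text{ misses user }n\}.$$

In particular $|L_n-L_N|\le\lambda/n$. Since $\alpha_N$ is independent of the links of user $n$,

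$$\nabla_N=\tfrac1n\,\mathbb E[\bar a(\alpha_N)-W_N]-\mathbb E[L_n(\alpha_N)-W_n]. \tag{8}$$

Since $\alpha_n$ misses all users with the same probability, $\mathbb EL_N(\alpha_n)=\mathbb EW_n$. Thus also

$$\nabla_N=\mathbb E[L_N(\alpha_n)-W_N]. \tag{9}$$

Let $V_j=\min\{\lambda,\inf_{X_j\le t\le1}L_n(j,t)\}$, and let $\Gamma$ be the gap between the two smallest $V_j$. Let $\Omega$ be the event that $\alpha_n$ uses relay $n$. By symmetry, $\Pr(\Omega)\le1/n$ and $\mathbb E[\Gamma;\Omega]=\mathbb E\Gamma/n$.

The last bracket in (8) is always nonnegative, and it is at least $\Gamma$ on $\Omega$. The bracket in (9) is nonnegative off $\Omega$. On $\Omega$ it is at least $-\Gamma-2\lambda/n$, so

$$\mathbb E[L_N(\alpha_n)-W_N;\ \Omega]\ge-\mathbb E\Gamma/n-2\lambda/n^2. \tag{10}$$

The first term of (8) is $O(\varepsilon/N)$. Together these bounds give $\nabla_N=-\mathbb E\Gamma/n+O(\varepsilon/N)$.

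On $\mathcal G$ we have $|V_j-A_\lambda(X_j)|\le\lambda\varepsilon$. With order statistics taken among $n$ users,

$$\mathbb E\Gamma=\mathbb E[A_\lambda(X_{(2)})-A_\lambda(X_{(1)})]+O(\varepsilon)=n\int Fh^N\,dA_\lambda+O(\varepsilon).$$

The range $s>s_0$ contributes an exponentially small amount. This proves the first assertion.

Now substitute $y=F(s)$ and write $u=\log(1/y)$:

$$H_N=\int_0^{F(x(\lambda))}a_\lambda'\,\psi(y)(1-y)^N\,dy,\qquad \psi(y)=\frac Ff=\frac{\ell}{(u+1/S)\log^2(1+Su)}. \tag{11}$$

The function $\psi$ is increasing, and the weight $(1-y)^N$ has total mass $\theta/n$ on the range of integration. At least half of this mass lies in $y\ge\theta/(2n)$. If $\theta\ge1/N$, then $\psi\ge c/\log^2N$ there, which gives the lower bound.

If $\theta$ is bounded away from zero, the ranges $y<1/(N\log N)$ and $y>\log^2N/N$ are negligible. Between them, $\psi\sim\ell/(\log N(\log\log N)^2)$ and $a_\lambda'=1+\lambda f(1)+o(1)$. This gives (7). ∎

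### D. The New User as a Receiver

When hand-offs are rare, the error term in Lemma 3 decides the sign. A new receiver changes the best relay when two relays are nearly tied, so we need the law of near ties. The tail estimate (12) below is of the classical type in [13].

**Lemma 4.** *Let $Z_j=d_j+B_j$ be at most $N$ independent variables, where $B_j\sim\mathrm{Bin}(K_j,p)$ and the constants $d_j$ are distinct modulo $1$. Suppose that $p\in[c,1-c]$ and that $\operatorname{Var}B_j=(1+o(1))\sigma^2N$ uniformly in $j$, with $c\le\sigma\le1$. Put*

$$w=\sigma\sqrt{2N\log N},\qquad \kappa=w/(\sigma^2N).$$

*Suppose that at least $cN$ indices, called regular, have $\mathbb EZ_j=z+o(w)$. Suppose that the other indices number $O(N^{4/5})$ and have $\mathbb EZ_j\ge z-o(w)$. Both errors are uniform in $j$. Let $g=Z_{(2)}-Z_{(1)}$. Then:*

1. *With probability $1-o(1)$, we have $\max_j(\mathbb EB_j-B_j)\le(1+o(1))w$ and $g=o(w)$.*
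2. *There is an event $\mathcal A\subset\{g<1\}$ with $\Pr(\mathcal A)\sim\kappa$ and $\mathbb E[g;\mathcal A]\sim\kappa/2$.*

*Proof.* For fixed $\beta>0$, moderate deviations give $\Pr(Z_j\le\mathbb EZ_j-\beta w)=N^{-\beta^2+o(1)}$. Use a union bound for $\beta>1$, independence of the regular indices for $\beta<1$, and a union bound over the other indices for $\beta=0.95$. With probability $1-o(1)$, the three smallest values are then regular and lie in a deterministic interval $\mathcal T$ centered at $z-w$ and of length $o(w)$. Item 1 follows.

The ratio of consecutive binomial probabilities is

$$\frac{\Pr(B_j=k-1)}{\Pr(B_j=k)}=\frac{k(1-p)}{(K_j-k+1)p}.$$

For regular $j$, this is $1-(1+o(1))\kappa$ whenever $d_j+k$ is within $2\sqrt N$ of $\mathcal T$. It only decreases further to the left. Since $\kappa\sqrt N\to\infty$, summing geometric series gives

$$\Pr(B_j=k\mid B_j\le k)\sim\kappa \tag{12}$$

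uniformly when $d_j+k$ is within a bounded distance of $\mathcal T$.

Condition on the indices of the two smallest values and on all the other values. The two smallest are then independent, each conditioned to lie below $Z_{(3)}$. By (12), $\Pr(Z_{(3)}\le Z_{(2)}+1)=o(1)$. Hence the event

$$\mathcal E=\{\text{the two smallest are regular},\ Z_{(2)}\in\mathcal T,\ Z_{(3)}>Z_{(2)}+1\}$$

has probability $1-o(1)$.

The event $\mathcal E$ is determined by the index of the smallest value and by all the other values. Given these, $g<1$ means that the smallest variable takes its largest possible value below $Z_{(2)}$. So (12) shows that $\mathcal A=\mathcal E\cap\{g<1\}$ has probability $(1+o(1))\kappa$. The same conditioning gives $\Pr(\mathcal A')\le(1+o(1))\kappa$ for the larger event

$$\mathcal A'=\{\text{the two smallest are regular},\ Z_{(2)}\in\mathcal T+[0,1],\ g<1\}.$$

Thus $\Pr(\mathcal A'\setminus\mathcal A)=o(\kappa)$.

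Now raise the smallest value by one. This map is injective from $\mathcal A$ into $\mathcal A'$. It multiplies probabilities by $1+o(1)$ and replaces $g$ by $1-g$. Therefore $\mathbb E[1-g;\mathcal A]\le\mathbb E[g;\mathcal A]+o(\kappa)$, and likewise with $g$ and $1-g$ interchanged. Item 2 follows. ∎

**Lemma 5.** *Assume (1). Uniformly over those $\lambda\in[\lambda_-,\Lambda]$ for which $F(x(\lambda)+\delta)\le N^{-3/2}$,*

$$\nabla_N(\lambda)\sim\lambda\sigma\sqrt{\frac{\log N}{2N^3}},\qquad\text{where }\ \sigma^2=m(\tau)F(1-\tau),\quad \tau=\tau(\lambda).$$

*Proof.* Define $w$ and $\kappa$ as in Lemma 4, and let $I=[\tau-\delta,\tau+\delta]$.

*Step 1: localization.* Let $\mathcal B$ be the event that $\mathcal G$ holds, that $X_i>x(\lambda)+\delta$ for all $i\le n$, and that at least two of the first $N$ users have $X_i\le\tau$. Then $\Pr(\mathcal B^c)=O(N^{-1/2})=o(\kappa)$.

On $\mathcal B$, every available action has $\bar a\ge\varphi(\lambda)$. By (4), idling and all available actions with $t\notin I$ have $\bar a\ge\varphi(\lambda)+c\delta^2$. Since $\varepsilon=o(\delta^2)$, both $\alpha_N$ and $\alpha_n$ have $t\in I$. Also $\Gamma\le2\lambda\varepsilon$.

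*Step 2: conditioning.* Let $J=\{j\le N:X_j\le\tau+\delta\}$. For $j\in J$ and $i\le N$, call $(j,i)$ *stable* if $i\notin J$ and $|Y_{ji}-(1-\tau)|>\delta$. For a stable pair, whether $i$ is missed by $(j,t)$ does not depend on $t\in I$.

Let $\mathcal F$ record $X_1,\dots,X_N$, the priorities, the set of stable pairs, and $Y_{ji}$ for all other pairs with $j\in J$, $i\le N$. Let $K_j$ count the stable pairs of relay $j$, and let $B_j$ count the misses among them. Given $\mathcal F$, the $B_j$ are independent $\mathrm{Bin}(K_j,p)$ variables, with $p=h(1-\tau)+O(\delta)$. For $t\in I$,

$$M_N(j,t)=\hat M_j(t)+B_j-K_jp,\qquad \hat M_j(t):=\mathbb E[M_N(j,t)\mid\mathcal F].$$

With probability $1-o(1)$, only $O(\delta N)$ users have $X_i\in I$, and $K_j\sim Nh(\tau)$ uniformly in $j$. We claim that, also with probability $1-o(1)$,

$$\max_{j\in J}\,\sup_{t\in I}|\hat M_j(t)-Nm(t)|=o(w). \tag{13}$$

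Given the $X_i$, the variable $\hat M_j(t)$ is a sum of independent $[0,1]$-valued terms, with mean $h(1-t)\,\#\{i:X_i>t\}$. A term with $i\notin J$ equals $p$ except with probability $O(\delta)$. A term with $X_i<\tau-\delta$ vanishes. The total variance is therefore $O(\delta N)$.

Bernstein's inequality bounds the deviations by $O(\sqrt{\delta N\log N})$, simultaneously for all $j$ and all $t$ in a grid of mesh $1/N$. With probability $1-o(1)$, each grid cell contains $O(\log N)$ of the points $X_i$ and $1-Y_{ji}$, for every $j$. This controls the variation between grid points. Finally, DKW gives $\sup_t|\#\{i:X_i>t\}-Nh(t)|=o(w)$ with probability $1-o(1)$. This proves (13).

For $j\in J$, define

$$Z_j=\min_{t\in I,\ t\ge X_j}\Big[\frac{Nt}\lambda+M_N(j,t)\Big],\qquad \bar Z_j=\min_{t\in I,\ t\ge X_j}\Big[\frac{nt}\lambda+M_N(j,t)\Big].$$

Each is $B_j$ plus an $\mathcal F$-measurable offset. Tie-breaking by priority is equivalent to adding distinct, arbitrarily small constants to the offsets, so we may take them distinct modulo $1$.

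By (13), with probability $1-o(1)$ both families conditionally satisfy the hypotheses of Lemma 4. Here $z=N\varphi(\lambda)/\lambda$, and the regular indices are those with $X_j\le\tau$.

*Step 3: the first term of (8), and the gap $\Gamma$.* By (13) and item 1 of Lemma 4, with probability $1-o(1)$,

$$\bar a(\alpha_N)-W_N\le(1+o(1))\lambda w/N,\qquad \Gamma\le\lambda(Z_{(2)}-Z_{(1)}+2)/N=o(w/N).$$

The second inequality holds on $\mathcal B\setminus\Omega$ because $|L_n-L_N|\le\lambda/n$. Both left sides are $O(w/N)$ on $\mathcal B$ and are bounded off it. Hence

$$\mathbb E[\bar a(\alpha_N)-W_N]\le(1+o(1))\lambda w/N,\qquad \mathbb E\Gamma=o(w/N). \tag{14}$$

*Step 4: changes of relay.* Let $j_1,j_2$ index the two smallest $Z_j$, with gap $g$. Let $\mathcal S$ be the event

$$X_n>\tau+\delta,\qquad Y_{j_1n}>1-\tau+\delta,\qquad Y_{j_2n}<1-\tau-\delta .$$

Given the first $N$ users, $\mathcal S$ has probability $\sigma^2+o(1)$. On $\mathcal S$, relay $j_1$ misses the new user and relay $j_2$ reaches it, for every $t\in I$. So on $\mathcal B\cap\mathcal S$, switching from $\alpha_N$ to the best action of $j_2$ gives

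$$\tfrac n\lambda\,[L_n(\alpha_N)-W_n]\ge1-g-2\delta/\lambda .$$

The left side is always nonnegative. Integrate over $\mathcal A\cap\mathcal B\cap\mathcal S$, using item 2 of Lemma 4, $\Pr(\mathcal B^c)=o(\kappa)$ and $\sigma^2\kappa=w/N$. This yields

$$\mathbb E[L_n(\alpha_N)-W_n]\ge(1-o(1))\frac{\lambda w}{2N^2}.$$

By (8) and (14), $\nabla_N\le(1+o(1))\lambda w/(2N^2)$.

For the reverse bound, define $j_1$, $j_2$, $\mathcal A$, $\mathcal S$ and the gap $\bar g$ from the family $\bar Z_j$ instead. On $\mathcal A\cap\mathcal B\cap\mathcal S$, the new user adds $1$ to the value of $j_1$, adds nothing to that of $j_2$, and lowers no other value. Relay $n$ cannot use any $t\in I$. Since $\bar g<1$, the action $\alpha_n$ uses $j_2$. Comparing it with the best action of $j_1$ gives

$$\tfrac N\lambda\,[L_N(\alpha_n)-W_N]\ge\bar g-2\delta/\lambda .$$

The left side is nonnegative off $\Omega$. Item 2 of Lemma 4, together with (9), (10) and (14), now gives $\nabla_N\ge(1-o(1))\lambda w/(2N^2)$. Substituting the value of $w$ completes the proof. ∎

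### E. The Effect of One More User

The last lemma ties the multiplier to the QoS target.

**Lemma 6.** *Let $\lambda=\hat\lambda_N$. Put $\bar m=1$ if $\lambda\le s_0/2$, and put $\bar m=m(\tau(\lambda))$ if (1) holds and $\lambda\ge\lambda_-$. In either case,*

$$1-q=\mathbb E[m(X_{(1)});\,X_{(1)}\le x(\lambda)]+(1-\theta_N(\lambda))\,\bar m+O(\delta). \tag{15}$$

*Proof.* Use the rule of Lemma 2. Except with probability $O(N^{-10})$, the event $\mathcal G$ holds and $X_{(1)}\le s_0$. The chosen action then has $\bar a\le A_\lambda(X_{(1)})+2\Lambda\varepsilon$.

If $X_{(1)}<x(\lambda)-3\Lambda\varepsilon$, this forces $t=X_{(1)}+O(\varepsilon)$. If $X_{(1)}>x(\lambda)+3\Lambda\varepsilon$, it forces idling in the first case. In the second case it forces $t=\tau(\lambda)+O(\sqrt\varepsilon)$, by (4).

With $y=F(s)$, the density of $X_{(1)}$ on $[0,s_0]$ is $Ny(1-y)^{N-1}/\psi(y)$. By (11) this is $O(\log^2N)$, as one sees by treating $y\ge N^{-2}$ and $y<N^{-2}$ separately. The remaining values of $X_{(1)}$ therefore have probability $O(\varepsilon\log^2N)$. All these errors are $O(\delta)$, and $\mathbb EM_N/N=1-q$. ∎

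**Theorem 1.** *In the model of Section II, fix $\ell,S>0$ and $q\in(0,1)$, and let $N\to\infty$.*

1. *If $q<q^*$, then*
$$\mu_{N+1}-\mu_N\sim\frac{C_+(q)\,\ell}{N\log N(\log\log N)^2},\qquad C_+(q)=\begin{cases}q/q_0, & q<q_0,\\[4pt] (1+\lambda^*f(1))\dfrac{q^*-q}{q^*-q_0}, & q_0\le q<q^*.\end{cases}$$
2. *If $q^*\le q<q_{\max}$, then*
$$\mu_{N+1}-\mu_N\sim-\,C_-(q)\frac{\sqrt{\log N}}{N^{3/2}},\qquad C_-(q)=\lambda_q\sqrt{\frac{(1-q)F(1-t_q)}2}.$$
3. *If $q>q_{\max}$, the problem is infeasible for all large $N$.*

*Proof.* Item 3 holds because, on $\mathcal G$, every action misses a fraction at least $1-q_{\max}-\varepsilon$ of the users.

Let $q<q_{\max}$. If (1) fails, then $D_\infty(\lambda)=\lambda m_0$ for all $\lambda$. If (1) holds, this formula is valid for $\lambda\le\lambda^*$, and $D_\infty'=m\circ\tau$ beyond $\lambda^*$. By (5), $\hat\lambda_N$ tends to $0$ if $q<q_0$, to $\lambda^*$ if $q_0<q\le q^*$, and to $\lambda_q$ if $q>q^*$.

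For $q=q_0<q^*$, (5) gives only $\limsup\hat\lambda_N\le\lambda^*$. Suppose that $\hat\lambda_N\le\lambda^*-c$ along a subsequence. Then $a_\lambda(t)-a_\lambda(0)\ge t(1-\lambda/\lambda^*)$ excludes all actions with $t\ge s_0$, except with probability $O(N^{-10})$. The remaining actions miss a fraction at least $m(X_{(1)})-\varepsilon$. Since $X_{(1)}\log\log N\to\ell$ in probability, the expected missed fraction is at least $m_0+c/\log\log N>1-q_0$. This contradiction shows that $\hat\lambda_N\to\lambda^*$ here too.

For item 1, the expectation in (15) is $\theta_Nm_0+o(1)$. Hence $\theta_N(\hat\lambda_N)$ tends to $q/q_0$ if $q<q_0$, and to $(q^*-q)/(q^*-q_0)$ otherwise. Also $|\theta_{N+1}-\theta_N|\le1/N$. So (7) gives the same asymptotics at $\hat\lambda_N$ and at $\hat\lambda_{N+1}$, and these dominate the error $O(\varepsilon/N)$ in Lemma 3. Now apply (6).

For item 2, we have $m(X_{(1)})\ge m_0>\bar m$ in (15). Thus $m(\tau(\hat\lambda_N))\le1-q+O(\delta)$. By (4) and the monotonicity and Lipschitz continuity of $x$,

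$$\hat\lambda_N\ge\lambda_q-C\delta,\qquad x(\hat\lambda_N)\le x(\lambda_q)+C\delta. \tag{16}$$

Here $x(\lambda_q)=0$, and $F(C\delta)\le N^{-3/2}$ for large $N$. So Lemma 5 applies at both multipliers, and (6) completes the proof. ∎

By (5) and Lemma 2, the limit $\mu_\infty$ equals $1$ for $q\le q_0$, equals $1-\lambda^*(q-q_0)$ for $q_0\le q\le q^*$, and equals $1-t_q$ above $q^*$ (always for $q<q_{\max}$). Summing the increments gives

$$\mu_\infty-\mu_N\sim\frac{C_+(q)\,\ell}{\log\log N}\quad(q<q^*),\qquad \mu_N-\mu_\infty\sim2C_-(q)\sqrt{\frac{\log N}N}\quad(q^*\le q<q_{\max}).$$

In particular, no finite group size is optimal for $q<q_0$. For $q^*\le q<q_{\max}$, some finite group size is optimal and strictly beats the limit.

Just below $q^*$, both behaviors occur on the same curve. For such $q$, let $x_q=x(\lambda_q)$. This is the first point at which the tangent to $m$ at $t_q$ meets the graph of $m$. Define

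$$N_q=F(x_q)^{-2/3}.$$

**Theorem 2.** *Assume (1) and fix $\eta\in(0,1)$. There are $N_0$ and $q_1<q^*$ such that, for all $q\in(q_1,q^*)$ and $N\ge N_0$,*

$$\mu_{N+1}<\mu_N\ \text{ if }N\le N_q^{1-\eta},\qquad\qquad \mu_{N+1}>\mu_N\ \text{ if }N\ge N_q^{1+\eta}.$$

*Moreover, as $q\uparrow q^*$,*

$$\log\log N_q\sim\frac{\ell\,(1+\lambda^*f(1))}{t^*(\lambda^*)^2\,m''(t^*)}\cdot\frac1{q^*-q}. \tag{17}$$

*In particular, $\mu_N$ is not unimodal in $N$ for any $q<q^*$ sufficiently close to $q^*$.*

*Proof.* By the uniform convergence in (5), we can choose $q_1$ and $N_0$ so that $\lambda_q$ and $\hat\lambda_N$ lie in $[\lambda_-,\Lambda]$ throughout the stated range. Then (15) and (16) hold uniformly in $q$.

We have $F^{-1}(N^{-\beta})=\ell/\log(1+S\beta\log N)$. For two distinct fixed exponents $\beta$, these quantiles differ by order $(\log\log N)^{-2}$, which is much larger than $\delta$.

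Suppose that $N\le N_q^{1-\eta}$. Then $F(x_q)\le N^{-\beta}$ with $\beta=3/(2-2\eta)>3/2$. By (16) and the quantile comparison, $F(x(\hat\lambda_N)+\delta)\le N^{-3/2}$. Lemma 5 and the left inequality of (6) give $\mu_{N+1}<\mu_N$.

Suppose that $N\ge N_q^{1+\eta}$. Then $F(x_q)\ge N^{-\beta}$ with $\beta=3/(2+2\eta)<3/2$. Fix $\beta'$ with $\max\{\beta,6/5\}<\beta'<3/2$, and put $\lambda=\hat\lambda_n$ and $\theta=\theta_n(\lambda)$. We claim that $\theta\ge\frac12N^{1-\beta'}$.

The claim is immediate if $\theta\ge\delta$. Otherwise (15) gives $m(\tau(\lambda))=1-q+O(\delta)$. Then $\lambda=\lambda_q+O(\delta)$ and $x(\lambda)\ge x_q-C\delta$. The quantile comparison gives $F(x(\lambda))\ge N^{-\beta'}$, and the claim follows.

By Lemma 3, $H_N(\lambda)\ge cN^{-\beta'}/\log^2N$, which dominates $\varepsilon/N$. So $\nabla_N(\lambda)<0$, and the right inequality of (6) gives $\mu_{N+1}>\mu_N$.

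Finally, as $q\uparrow q^*$, we have $t^*-t_q\sim\lambda^*(q^*-q)$. The intercept $m(t_q)-t_qm'(t_q)$ of the tangent exceeds $m_0$ by $(1+o(1))\,t^*m''(t^*)(t^*-t_q)$. The slope of the tangent tends to $-1/\lambda^*$, while $m'(0)=f(1)$. Therefore

$$x_q\sim\frac{t^*(\lambda^*)^2\,m''(t^*)}{1+\lambda^*f(1)}\,(q^*-q).$$

Since $\log N_q=\frac2{3S}(e^{\ell/x_q}-1)$, (17) follows. As $N_q\to\infty$, both ranges of $N$ are nonempty for $q$ close to $q^*$. A strict decrease is then followed by a strict increase. ∎

The exponent $2/3$ reflects the balance between the two roles of a new user. It offers a useful hand-off with probability about $F(x_q)$. As a receiver, it dilutes the advantage of picking the relay with the luckiest coverage, at a cost of about $N^{-3/2}$.

## V. Numerical Example

The parameter table of [1] gives $S=30$ and $q=0.9$. It does not fix the fading law or the bandwidth. We take Rayleigh fading and $\ell=\log2$, which corresponds to one bit per channel use over a full slot. Condition (1) then holds, and evaluating the formulas of Section III gives

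$$q_0\approx0.967,\qquad q^*\approx0.987,\qquad q_{\max}\approx0.991 .$$

Under this reading, $q=0.9$ lies below $q_0$. The optimal offloading factor is eventually strictly increasing and tends to $1$, so a decline of the kind reported in [1] cannot persist for the optimal policy. For $q=0.99$, the decline is permanent. These conclusions concern large $N$, and we have not reproduced the simulations of [1].

## VI. Conclusions

For single-relay offloading over i.i.d. Rayleigh links, the QoS target decides whether a large group gains from one more user. The dividing target $q^*$ comes from one tangent to the miss probability $m$. Below it, new users help by providing faster hand-offs. From $q^*$ up to $q_{\max}$, they hurt by diluting the gain from relay selection. When $q^*<q_{\max}$, targets just below $q^*$ produce a long decline followed by a recovery.

The results assume identical link statistics, full channel knowledge and unrestricted transmission rates. They do not give an explicit size beyond which the asymptotics apply, and the boundary target $q=q_{\max}$ is not treated.
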